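# A Stratification Theorem for Unambiguous Epistemic Specifications

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe, stratified epistemic specification has exactly one world view. In this paper we ask the converse question, for finite ground programs under Gelfond's original semantics. Suppose the top of a program has $k$ subjective atoms and has at most one world view, whatever bottom is placed beneath it. We show that a safe, stratified top with $O(k^3)$ subjective atoms computes that world view, using auxiliary atoms and a marker for the belief sets that belong to it. The cubic bound is optimal. If there is always exactly one world view, then $O(k^2\log(2kn))$ subjective atoms suffice, where $n$ is the number of atoms shared with the bottom, and the exponent 2 is optimal. If there is always at least one, exponentially many may be needed. The constructions behind these upper bounds can have exponentially many rules. For tops without disjunction that have at most one world view over every bottom, we also prove that a stratified disjunctive top of polynomial size exists.

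## 1 Introduction

Epistemic specifications [Gel91] extend logic programs with modal operators that let a rule consult all of the belief sets of a program. This makes it possible to reason about incomplete information. It also makes the semantics circular, so that the general way to find a world view is to guess the values of the subjective literals and check the guess.

Splitting can remove the need to guess. Watson [Wat00] extended the splitting set theorem of [LT94] to epistemic specifications. In his theorem the top of a program may use atoms of the bottom objectively. The top is evaluated once for each belief set of the bottom, and the results are tied together in a *multi-view*. He concluded that a safe, stratified program has a unique world view, which can be computed one stratum at a time. Cabalar, Fandinno and Fariñas del Cerro [CFF21] later studied tops that use the bottom only subjectively, and proved that their stratified programs have at most one world view. That approach is developed further in [Fan19, CF24].

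All of these results lead from stratification to uniqueness. We will go in the other direction. *If a top never has two multi-views, can it be stratified, and at what cost?* The question does not seem to have been considered before. Our main measure of cost is the number of subjective atoms, which is the number of brave or cautious queries needed to evaluate a stratified program. Trying every guess gives an exponential bound. We show that uniqueness lowers the worst-case cost to $\Theta(k^3)$.

The proofs use a correspondence between safe, stratified tops and decision trees that query disjunctions of variables. For total Boolean functions, the relation between deterministic, nondeterministic and randomized trees of this kind is studied in [KLMY21, CDMRS23]. That work is the closest to our bound for tops with exactly one world view. Our cubic upper bound adapts the elimination arguments of [EH89, Yan91]. The cubic lower bound appears to be new for such trees as well. It contrasts with ordinary decision trees and with communication protocols, where removing unambiguous nondeterminism at most squares the cost [Yan91, Göö15].

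Section 2 reviews the language, and Section 3 defines stratified forms and states the theorems. Section 4 gives the correspondence with decision trees. The upper bounds, the lower bounds and the result on polynomial size are proved in Sections 5, 6 and 7.

## 2 Epistemic Specifications

### 2.1 Syntax

A *subjective atom* is an expression $Ka$ or $Ma$, where $a$ is an atom. A *subjective literal* is a subjective atom, possibly preceded by $\neg$. A *program* is a finite set of ground rules

$$a_1 \text{ or } \dots \text{ or } a_h \leftarrow G_1,\dots,G_m,$$

where each $G_i$ is an atom, an atom preceded by *not*, or a subjective literal. A rule with $h=0$ is a *constraint*. A program is *normal* if $h\le 1$ in all of its rules. We leave out classical negation, which can be expressed by new atoms and constraints.

We write $[k]$ for $\{1,\dots,k\}$ and $\log$ for the logarithm to base 2.

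### 2.2 Semantics

For a program $\Pi$ without subjective literals, $ans(\Pi)$ denotes the collection of its answer sets. Let $W$ be a non-empty collection of sets of atoms. Then $Ka$ is true in $W$ if every member contains $a$, and $Ma$ is true if some member does. The reduct $\Pi^W$ is obtained by deleting each rule that has a false subjective literal and then deleting the remaining subjective literals. The collection $W$ is a *world view* of $\Pi$ if $W=ans(\Pi^W)$, and its members are then called *belief sets*. We write $W|_U=\{I\cap U: I\in W\}$.

**Definition 1 (Top).** A *top* is a program $T$ together with a finite non-empty set $U$ of *input atoms*, none of which occurs in the head of a rule. We put $n=|U|$ and $\Omega=2^U$, and call the members of $\Omega$ *inputs*. The set $At(T)$ consists of $U$ and the atoms of $T$.

An input is identified with the corresponding set of facts. Throughout, $X$ is a non-empty subset of $\Omega$, and

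$$ans_X(\Pi)=\bigcup_{x\in X}ans(\Pi\cup x).$$

**Definition 2 (View).** A non-empty collection $W$ is a *view* of $T$ over $X$ if $W=ans_X(T^W)$.

This is the multi-view, in the sense of [Wat00], of the programs $T\cup x$ for $x\in X$.

To see the connection with world views, let the bottom $P$ be a consistent program without subjective literals that shares only atoms of $U$ with $T$. By the splitting set theorem [LT94], restriction to $At(T)$ is a bijection from the world views of $P\cup T$ to the views of $T$ over $X=ans(P)|_U$. Every $X$ arises in this way. Indeed, let $P_X$ consist of a disjunction of new atoms $e_x$ for $x\in X$, and the rules $u\leftarrow e_x$ for $u\in x$.

## 3 Stratified Forms

We begin with the two uniqueness properties that we will study.

**Definition 3 (Unambiguous, Categorical).** A top is *unambiguous* if it has at most one view over every $X$. It is *categorical* if it has exactly one view over every $X$.

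The next two definitions are those of [Wat00], stated for a top whose bottom may vary.

**Definition 4 (Stratified).** A top $S$ is *stratified* if its atoms and rules are assigned natural numbers, called levels, such that:

- level 0 consists of the input atoms and contains no rules;
- the head atoms of a rule have the level of the rule;
- the atoms that occur unprefixed in its body have at most that level;
- the atoms that occur in it under *not*, $K$ or $M$ have a lower level.

We write $U_j$ and $S_j$ for the atoms and the rules of level at most $j$.

**Definition 5 (Safe).** A stratified top $S$ is *safe* if, for all $X$, all $j$ and all non-empty $W$,

$$W|_{U_j}\subseteq ans_X(S_j^W)\quad\text{implies}\quad ans_X(S^W)|_{U_j}=ans_X(S_j^W).$$

The inclusion $ans_X(S^W)|_{U_j}\subseteq ans_X(S_j^W)$ always holds [LT94]. Safety thus says that the higher levels destroy no belief set of the lower ones. In particular, a view $V$ of a safe, stratified top satisfies

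$$V|_{U_j}=ans_X(S_j^V)\quad\text{for every } j. \tag{1}$$

A stratified top without constraints is safe. Once the lower levels are evaluated, each level is a program without *not* or constraints, and such a program has an answer set.

By Theorem 2 of [Wat00], applied to $P_X\cup S$, every safe, stratified top is categorical. By (1) it also retains every input. An arbitrary top may discard inputs or have no view, so we compare the two by means of a new atom $ok$.

**Definition 6 (Stratified Form).** A safe, stratified top $S$ with the same input atoms as $T$ is a *stratified form* of $T$ if the following holds for every $X$. Let $V$ be the view of $S$ over $X$. Then

$$\{I\cap At(T): I\in V,\ ok\in I\}$$

is a view of $T$ over $X$ if $T$ has one, and is empty otherwise. We denote by $s(T)$ the least number of distinct subjective atoms in a stratified form of $T$.

**Example 1.** Let $U=\{u\}$ and let $T_1$ consist of the rules

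1. $p\leftarrow u,\ \neg Mq$
2. $q\leftarrow not\ u,\ \neg Mp$

Over $X=\{\emptyset,\{u\}\}$ it has two views, $\{\emptyset,\{u,p\}\}$ and $\{\{q\},\{u\}\}$. Let $T_2$ be obtained by adding $\neg Mu$ to the body of the second rule. Then $T_2$ is categorical, although it is still not stratified. The rules $p\leftarrow u$, $\ q\leftarrow\neg Mu$ and $ok\leftarrow$ are a stratified form of $T_2$.

We can now state the results.

**Theorem 1.** Let $T$ be a top with $k\ge1$ subjective atoms and $n$ input atoms.

1. In all cases, $s(T)\le (k+1)2^k$.
2. If $T$ is unambiguous, then $s(T)\le 20k^3$.
3. If $T$ is categorical, then $s(T)\le 8k^2\ln(32k^2n)+k+3$.

**Theorem 2.** Fix $\varepsilon>0$. For each item below there are infinitely many $k$ for which some normal top $T$, with $k$ subjective atoms and $O(k)$ input atoms, has the stated properties.

1. $T$ has size polynomial in $k$, has at least one view over every $X$, and $s(T)=2^{\Omega(k)}$.
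2. $T$ has size polynomial in $k$, is unambiguous, and $s(T)=\Omega(k^3)$.
3. $T$ is categorical, and $s(T)\ge k^{2-\varepsilon}$.

The stratified forms given by Theorem 1 may have exponentially many rules. For normal tops this can be avoided, if we allow polynomially many subjective atoms. The size of a top is taken to include its input atoms.

**Theorem 3.** There is a polynomial $p$ such that every normal, unambiguous top of size $m$ has a (disjunctive) stratified form of size at most $p(m)$.

The marker $ok$ is needed only to record missing views and discarded inputs. Suppose that $T$ has a view over every $X$, and that every program $T^W\cup x$ has an answer set. Then the proofs of Theorems 1 and 3 give stratified forms in which every belief set contains $ok$.

## 4 Boxes and Probes

In this section we translate the problem into one about families of sets.

**Definition 7 (Box).** A *box* of width $k$ is a tuple $(A;B_1,\dots,B_k)$ with $B_i\subseteq A\subseteq\Omega$. We say that $X$ *fits* the box if $X\subseteq A$ and $X$ meets every $B_i$.

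Let $T$ have $k\ge1$ subjective atoms, numbered $1,\dots,k$. A set of atoms *witnesses* $Ma$ if it contains $a$, and witnesses $Ka$ if it omits $a$. Thus a witness makes $Ma$ true and $Ka$ false. For a collection $W$, let $\gamma(W)\subseteq[k]$ be the set of subjective atoms witnessed by some member of $W$.

A *guess* is a set $g\subseteq[k]$. It fixes the values of all subjective atoms, and hence a reduct $T^g$, in such a way that $T^W=T^{\gamma(W)}$. We associate with $g$ the box given by

$$
\begin{aligned}
A_g&=\{x\in\Omega:\gamma(ans(T^g\cup x))\subseteq g\},\\
B_{g,i}&=\{x\in A_g: i\in\gamma(ans(T^g\cup x))\} &&\text{for } i\in g,\\
B_{g,i}&=\{x\in A_g: ans(T^g\cup x)\ne\emptyset\} &&\text{for } i\notin g.
\end{aligned}
$$

Then $X$ fits this box exactly when $W=ans_X(T^g)$ is non-empty and $\gamma(W)=g$. In that case we say that $X$ fits $g$. Hence *$\gamma$ is a bijection from the views of $T$ over $X$ to the guesses that $X$ fits.*

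**Definition 8 (Probe).** A *probe* of a set $Q\subseteq\Omega$ is the question whether $X$ meets $Q$. We denote by $d(T)$ the least depth of a decision tree of probes which, for every $X$, returns a guess that $X$ fits, or correctly reports that there is none.

A given guess $g$ can be tested with $k+1$ probes, namely those of $\Omega\setminus A_g$ and of the sets $B_{g,i}$.

**Lemma 1.** $s(T)\le d(T)\le s(T)+k+1$.

*Proof.* Take a tree of depth $q=d(T)$ and new atoms $hit_1,\dots,hit_q$. For an input $x$, let $\langle x\rangle$ list the atoms of $x$ together with $not\ u$ for each $u\in U\setminus x$. For a node $v$ at depth $j$, let $\langle v\rangle$ list, for each $i\le j$, the literal $M\,hit_i$ if the $i$th answer on the path to $v$ is yes, and $\neg M\,hit_i$ otherwise. Let $S$ have the following rules.

- For each node $v$ at depth $j-1$ that probes $Q$, and each $x\in Q$, the rule $hit_j\leftarrow\langle x\rangle,\langle v\rangle$.
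- For each leaf $v$ that returns a guess $g$, and each $x$ for which $ans(T^g\cup x)=\{I_1,\dots,I_m\}$ is non-empty, the rule $e_{I_1}\text{ or }\dots\text{ or }e_{I_m}\leftarrow\langle x\rangle,\langle v\rangle$.
- For each new atom $e_I$ and each $a\in(I\setminus U)\cup\{ok\}$, the rule $a\leftarrow e_I$.

Give $hit_j$ level $j$, and all other non-input atoms level $q+1$. Then $S$ is stratified and has no constraints, so it is safe. By (1) and induction along the path that $X$ follows, $M\,hit_j$ is true in the view of $S$ exactly when the $j$th answer is yes. So $\langle v\rangle$ is true for the leaf that $X$ reaches and for no other leaf. If that leaf returns $g$, the marked belief sets restrict to $ans_X(T^g)$. Otherwise no belief set is marked. Hence $s(T)\le q$.

Conversely, let $S$ be a stratified form of $T$, with view $V$ over $X$. We evaluate its subjective atoms in order of the level of the atom they mention. Suppose $a$ has level $j$. The subjective atoms in $S_j$ mention only lower levels, so $S_j^V$ is already known. By (1), the value of $Ma$ or $Ka$ is decided by probing the set of those $x$ for which some member of $ans(S_j^V\cup x)$ witnesses it.

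After one probe per subjective atom, $S^V$ is known, and $V=ans_X(S^V)$. One more probe tells whether $V$ has a marked member. Another $k$ probes tell which subjective atoms of $T$ are witnessed by marked members, and this is the required guess. ∎

Part 1 of Theorem 1 follows by testing every guess. For the lower bounds we will need to know that every family of boxes comes from a top.

**Lemma 2.** Let $(A_r;B_{r,1},\dots,B_{r,\ell})$, for $r\in\{0,1\}^\ell$, be boxes. There is a normal top $T$ with $3\ell+2$ subjective atoms whose views over each $X$ correspond one-to-one to the indices $r$ of the boxes that $X$ fits. Its size is polynomial in $\ell$, $n$ and the size of circuits that decide $x\in A_r$ and $x\in B_{r,j}$ from $x$ and $r$. If finding such an index, or reporting that there is none, requires $d$ probes, then $s(T)\ge d-3\ell-3$.

*Proof.* For $i,j\in[\ell]$ take the rules

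$$p_i\leftarrow\neg M\bar p_i,\qquad \bar p_i\leftarrow\neg Mp_i,$$

$$z\leftarrow\neg Mz,\ M\,bad,\qquad z\leftarrow\neg Mz,\ \neg Mb_j.$$

Add acyclic normal rules that evaluate the circuits, reading $r$ from $p_1,\dots,p_\ell$. These rules derive $bad$ exactly when $x\notin A_r$, and $b_j$ exactly when $x\in B_{r,j}$. Every reduct has exactly one answer set for each input.

In a view, exactly one of $Mp_i$ and $M\bar p_i$ is true, so all belief sets encode the same $r$. If $Mz$ were true, the reduct would have no rule for $z$. So $Mz$ is false, and no rule for $z$ survives in the reduct. Hence $M\,bad$ is false and every $Mb_j$ is true, which means that $X$ fits box $r$. Conversely, if $X$ fits box $r$, these values reproduce themselves and give a view. The guess of a view determines $r$, so $d(T)\ge d$, and Lemma 1 gives the last statement. ∎

Smaller families can be brought into this form. We add boxes with an empty $B_1$, which nothing fits, and we widen a box by using $A$ itself as a further set $B_i$.

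## 5 Uniqueness and Stratification

Both remaining parts of Theorem 1 rest on the following observation. We say that a guess $g$ *attacks* a different guess $h$ if $B_{g,i}\cap A_h=\emptyset$ for some $i$.

**Lemma 3.** Let $T$ be unambiguous. Of any two distinct guesses, one attacks the other. Consequently, if each member of a non-empty set $L'$ of guesses attacks fewer than $b$ members of $L'$, then $|L'|<2b+1$.

*Proof.* If neither of $g$ and $h$ attacks the other, then $A_g\cap A_h$ meets every $B_{g,i}$ and every $B_{h,i}$. It is therefore non-empty and fits both guesses, which is impossible. The second statement follows from $\binom{|L'|}{2}<b|L'|$. ∎

### 5.1 At most one view

*Proof of Theorem 1, part 2.* By Lemma 1 it is enough to bound $d(T)$. We maintain a set $L$ of guesses that contains the guess fitted by $X$, if there is one. Initially $L$ contains all guesses.

While $|L|\ge2$ we perform the following round. Call a set $B_{g,i}$, with $g\in L$, *heavy* if it is disjoint from $A_h$ for at least $|L|/(8k)$ guesses $h\in L$. Probe the union of all heavy sets.

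- If the answer is yes, find by binary search a heavy set that $X$ meets. There are at most $k2^k$ heavy sets, so this takes at most $2k$ probes. Remove from $L$ every $h$ for which $A_h$ is disjoint from the set found.
- If the answer is no, remove every guess that has a heavy set. Each remaining guess attacks fewer than $|L|/8$ members of $L$. By Lemma 3, fewer than $|L|/4+1\le 3|L|/4$ guesses remain.

In either case $|L|$ is multiplied by at most $1-1/(8k)$. The number of rounds is therefore at most $8k(k-1)\ln 2+1\le6k^2$. Finally we test the remaining guess, if any. The number of probes is at most $6k^2(2k+1)+k+1\le20k^3$. ∎

### 5.2 Exactly one view

The binary search is responsible for one factor of $k$ above. When a view always exists, the cost of these searches can be charged to the progress they make. We will use the theorem of Gilbert and Moore [GM59]: given positive numbers $p_1,\dots,p_m$ with sum at most 1, there is a strategy that identifies any unknown $j\in[m]$ with at most $\log(1/p_j)+2$ questions of the form "is $j\le i$?".

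*Proof of Theorem 1, part 3.* Put $\lambda=4k\ln(32k^2n)$. A *state* is a pair $(L,E)$, where $L$ is a set of guesses and $E\subseteq\Omega$. The *weight* of $g\in L$ and the *value* of the state are

$$w(g)=\prod_{i=1}^k|B_{g,i}\setminus E|^{1/n},\qquad Z=\sum_{g\in L}w(g).$$

Each weight is 0 or lies between 1 and $2^k$, so $Z\le4^k$. We start with all guesses and $E=\emptyset$. We will keep $X$ disjoint from $E$, and keep the guess that $X$ fits in $L$. The current state thus always has $Z\ge1$.

Call a state *peaked* if some guess has weight greater than $Z/4$. A probe of $Q$ leads to one of two states. After a yes, we remove from $L$ all $h$ with $A_h\cap Q=\emptyset$, and call the new value $Z^+$. After a no, we add $Q$ to $E$, and call the new value $Z^-$.

*Claim.* If $Z>0$ and the state is not peaked, there is a non-empty $Q\subseteq\Omega\setminus E$ with

$$4(Z^+)^\lambda+(Z^-)^\lambda\le Z^\lambda. \tag{2}$$

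To prove the claim, define a distribution $\mu$ on $\Omega\setminus E$ as follows. Choose $h\in L$ with probability $w(h)/Z$, then $i\in[k]$ uniformly, and then a member of $B_{h,i}\setminus E$ uniformly. Draw $t=4k^2$ independent samples $y_1,\dots,y_t$ from $\mu$. Since $T$ is categorical, the set of samples always fits a guess. Fix a guess $g$ that it fits with probability at least $2^{-k}$.

Then $\mu(A_g)^t\ge2^{-k}$, so $\mu(\Omega\setminus A_g)\le k/t=1/(4k)$. Each $h\in L$ that attacks $g$ contributes at least $w(h)/(kZ)$ to $\mu(\Omega\setminus A_g)$. These guesses therefore have total weight at most $Z/4$. The guess $g$, if it is in $L$, also has weight at most $Z/4$. By Lemma 3, the members of $L$ attacked by $g$ have total weight at least $Z/2$. Assign each such $h$ to one index $i$ with $B_{g,i}\cap A_h=\emptyset$, and let $\kappa_iZ$ be the weight assigned to $i$. Thus $\sum_i\kappa_i\ge1/2$.

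For non-empty $J\subseteq[k]$, put $B_J=\bigcap_{i\in J}B_{g,i}$ and $\kappa_J=\sum_{i\in J}\kappa_i$. Whenever the samples fit $g$, there is a map $\pi:[k]\to[t]$ with $y_{\pi(i)}\in B_{g,i}$ for all $i$. Some fixed $\pi$ has this property with probability at least $(2t)^{-k}$. That probability equals $\prod_J\mu(B_J)$, where $J$ ranges over the non-empty fibres of $\pi$. There are at most $k$ such fibres, so

$$\prod_J\frac{\mu(B_J)}{4n}\ \ge\ (8tn)^{-k}\ =\ e^{-\lambda/4}\ \ge\ \prod_Je^{-\lambda\kappa_J}.$$

Choose a fibre with $\mu(B_J)/(4n)\ge e^{-\lambda\kappa_J}$, and let $Q=B_J\setminus E$. Then $\mu(Q)=\mu(B_J)>0$ and $Z^+\le(1-\kappa_J)Z$. Hence

$$4(Z^+/Z)^\lambda\le\mu(Q)/n.$$

For $h$ of positive weight, let $\beta_{h,i}$ be the fraction of $B_{h,i}\setminus E$ that lies in $Q$, and let $\beta_h$ be its average over $i$. Adding $Q$ to $E$ multiplies $w(h)$ by

$$\prod_i(1-\beta_{h,i})^{1/n}\le(1-\beta_h)^{1/n}\le1-\beta_h/n.$$

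Since $\mu(Q)=\sum_hw(h)\beta_h/Z$, we get $(Z^-/Z)^\lambda\le Z^-/Z\le1-\mu(Q)/n$. This proves the claim.

The algorithm works in phases. Suppose a phase starts in a state of value $Z$. Without making any probes, apply the claim repeatedly, always following the answer no, until the state is peaked or has value 0. This process stops because $E$ grows. Let $Q_1,\dots,Q_m$ be the sets obtained, let $Z_j$ be the value after a yes to $Q_j$, and let $Z_{m+1}$ be the value of the final state. By (2),

$$\sum_{j\le m}4(Z_j/Z)^\lambda+(Z_{m+1}/Z)^\lambda\le1.$$

The *outcome* is the least $j$ such that $X$ meets $Q_j$, or $m+1$ if there is none. Outcomes of value 0 cannot occur. A probe of $Q_1\cup\dots\cup Q_i$ tells whether the outcome is at most $i$. We find the outcome by the theorem of Gilbert and Moore, taking the positive summands above as the numbers $p_j$, and move to the corresponding state.

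An outcome $j\le m$ costs at most $\lambda\log(Z/Z_j)$ probes and ends the phase. After outcome $m+1$ the state is peaked, and we test a guess of largest weight. The phase then costs at most $\lambda\log(Z/Z_{m+1})+k+3$ probes. If $X$ fits the guess, we are done. Otherwise we remove the guess, which leaves a value of at most $3Z_{m+1}/4$.

Since $\lambda\log(4/3)\ge k+3$, every phase but the last costs at most $\lambda$ times the decrease in $\log Z$. Every such phase also removes a guess, so the algorithm terminates. In total it makes at most $\lambda\log4^k+k+3$ probes, and Lemma 1 completes the proof. ∎

## 6 Lower Bounds

In this section and the next we use an inequality of Bellare and Rompel [BR94]. Let $D\ge4$ be even, and let $\xi$ be a sum of $D$-wise independent random variables with values in $[0,1]$. Then, for all $a>0$,

$$\Pr\big[\,|\xi-\mathbb E\xi|\ge a\,\big]\le8\left(\frac{D\,\mathbb E\xi+D^2}{a^2}\right)^{D/2}. \tag{3}$$

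Recall also that the values of a uniformly random polynomial of degree less than $D$ over a finite field are uniform and $D$-wise independent.

### 6.1 At most one view

We show that the three factors of $k$ in Section 5.1 are needed simultaneously. In the example below, an input typically rules out about a $1/k$ fraction of the boxes. An algorithm must therefore locate about $k^2$ members of $X$, and each of them costs about $k$ probes.

Let $\ell$ be a sufficiently large power of 2, and let $N=2^\ell$. Using $\ell+\log\ell$ input atoms, identify $\Omega$ with $[N]\times[\ell]$. We say that the input $(r,j)$ lies in *row* $r$. Given a function $c:[N]\times[N]\to[\ell]$, the input $(r,j)$ *blocks* the row $r'$ if $r'\ne r$ and $c(r,r')=j$.

The box of row $r$ has $B_{r,j}=\{(r,j)\}$, and $A_r$ is the set of inputs that do not block $r$. Thus $X$ fits this box when it contains the whole row and none of its members blocks the row. No $X$ fits two boxes, because a whole row blocks every other row.

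Put $t=\ell^2/8$.

**Lemma 4.** There is a function $c$, computed by a circuit of size polynomial in $\ell$, with the following properties.

(a) For every set of at most $t$ inputs from distinct rows, at least $N^{3/4}$ rows are blocked by none of them.

(b) For every set of $\ell$ inputs, fewer than $\ell$ rows are blocked by all of them.

*Proof.* Identify $[N]\times[N]$ with the field of $2^{2\ell}$ elements. Let $c$ be given by the first $\log\ell$ bits of a random polynomial of degree less than $\ell^5$. Every such $c$ has a circuit of polynomial size.

Fix a set as in (a). For each row containing none of its members, consider the event that the row is blocked by none of them. Each event depends on at most $t$ values of $c$, and different events depend on different values. The events are therefore $\ell^3$-wise independent. Each has probability at least

$$(1-1/\ell)^t\ge3^{-\ell/8}\ge N^{-1/5}.$$

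The expected number that occur is at least $(N-t)N^{-1/5}\ge2N^{3/4}$. By (3), fewer than $N^{3/4}$ occur with probability at most

$$8\big((\ell^3N+\ell^6)/N^{3/2}\big)^{\ell^3/2}\le8\cdot2^{-\ell^3}.$$

There are at most $(N\ell+1)^t\le2^{\ell^3/4}$ sets to consider.

For (b), fix $\ell$ inputs and $\ell$ rows. If two of the inputs share a row, or one lies in one of the fixed rows, they cannot all block all of these rows. Otherwise they do so with probability $\ell^{-\ell^2}\le2^{-4\ell^2}$. There are at most $(N^2\ell)^\ell\le2^{3\ell^2}$ choices.

By the union bound, both properties hold with positive probability. ∎

*Proof of Theorem 2, part 2.* Fix $c$ as in Lemma 4. Consider a tree of probes of depth $q\le\ell^3$ that decides, for every non-empty $X$, whether $X$ fits a box. We will show that $q\ge\ell^3/32-1$. Lemma 2 then gives the result, with $k=3\ell+2$.

Choose $X$ at random as follows. Independently for each row, with probability $p=N^{-1/2}$ include one uniformly chosen input of the row, and otherwise include none. Call $X$ *sparse* if it is non-empty and has at most one input in each row. The random set is sparse with probability at least $1/2$, and a sparse set fits no box.

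Fix a leaf that some sparse set reaches. This leaf reports that no box is fitted. Let $E$ be the union of the sets answered no on the path to it. Let $H_1,\dots,H_{q'}$ be the sets answered yes, each with $E$ removed. A set reaches the leaf exactly when it avoids $E$ and meets every $H_i$. We claim that the random set is sparse and reaches this leaf with probability at most $2^{-\ell^3/32}$.

If $E$ meets at least $N^{2/3}$ rows, the probability of avoiding $E$ is at most

$$(1-p/\ell)^{N^{2/3}}\le\exp(-N^{1/6}/\ell),$$

which is small enough.

Suppose instead that $E$ meets fewer than $N^{2/3}$ rows. Call $H_i$ *small* if it has fewer than $\ell$ members, and *large* otherwise. Let $Y$ be the union of the small sets, so that $|Y|\le\ell^4$. We show that every sparse $X$ reaching the leaf has $|X\cap Y|>t$.

Assume that $|X\cap Y|\le t$. By (a), at least $N^{3/4}$ rows are blocked by no member of $X\cap Y$. From these rows, discard those that meet $E$. For each large $H_i$, also discard the rows blocked by all members of $H_i$. By (b), we have discarded fewer than $N^{2/3}+\ell^4<N^{3/4}$ rows, so some row $r$ remains.

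Let $X'=A_r\setminus E$. This set contains row $r$, so it fits the box of $r$. It avoids $E$. It meets each small $H_i$, because it contains $X\cap Y$. It meets each large $H_i$, because some member of $H_i$ does not block $r$. Hence $X'$ reaches the leaf, and the tree answers incorrectly on $X'$. This contradiction shows that $|X\cap Y|>t$.

The random set contains any given $t$ inputs with probability at most $p^t$. The probability in the claim is therefore at most

$$|Y|^tp^t\le(\ell^4N^{-1/2})^t\le N^{-t/4}=2^{-\ell^3/32}.$$

Summing over the leaves gives $1/2\le2^q\cdot2^{-\ell^3/32}$, as required. ∎

### 6.2 The other two cases

The remaining bounds follow from Lemma 2 and standard arguments of query complexity.

*Proof of Theorem 2, part 1.* Let $N=2^m$ and identify $\Omega$ with $[2N]\times[N]$. Index the boxes by triples $(i,j,h)\in[2N]\times[2N]\times[N]$, so that $\ell=3m+2$. If $i=j$, the box requires that $X$ contain no pair with first component $i$. If $i\ne j$, it requires that $X$ contain $(i,h)$ and $(j,h)$. By the pigeonhole principle, every $X$ fits some box. The boxes clearly have circuits of size polynomial in $m$.

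An adversary maintains a partial injection $F\subseteq\Omega$, initially empty. If the probed set contains a pair $x$ such that $F\cup\{x\}$ is a partial injection, the adversary puts $x$ in $F$ and answers yes. Otherwise it answers no. Every partial injection extending $F$ agrees with all of the answers.

After fewer than $N$ probes we have $|F|<N$. So for every $i$, some partial injection extending $F$ is defined at $i$. This extension fits no box $(i,j,h)$, so no output of the tree can be correct. Thus $N$ probes are needed, and Lemma 2 applies with $k=9m+8$. ∎

*Proof of Theorem 2, part 3.* We may assume $\varepsilon<1$. Kothari [Kot15, Theorem 2] proved that, for infinitely many $u$, there is a total Boolean function $f$ with the following two properties. Its domain can be partitioned into at most $2^u$ subcubes, each fixing at most $u$ variables, on each of which $f$ is constant. Every ordinary decision tree for $f$ has depth at least $u^{2-\varepsilon/2}$.

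Discard the variables that no subcube fixes, so that at most $u2^u$ remain. With $O(u)$ input atoms, we can give each variable its own pair of inputs and have at least one spare input. Let $X$ encode the assignment in which each variable is the parity of the number of members of its pair that lie in $X$.

For each subcube, form one box for each way of specifying $X$ on the pairs of its fixed variables with the correct parities. This gives at most $4^u$ boxes of width at most $2u$, and every $X$ fits exactly one of them.

A tree of probes that finds this box gives an ordinary decision tree for $f$ of no greater depth. We construct $X$ as we go, starting with all spare inputs in $X$. If the probed set contains a member of a pair that is not yet specified, query the variable of that pair. Put this member in $X$, use its partner to obtain the correct parity, and answer yes. Otherwise the answer is already determined. At a leaf, $X$ can be completed so that it encodes the given assignment, so the box returned determines the value of $f$.

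Lemma 2, with $\ell=2u$ and $k=6u+2$, now gives a categorical top with $s(T)\ge u^{2-\varepsilon/2}-6u-3$. For large $u$ this is at least $k^{2-\varepsilon}$. ∎

## 7 Stratified Forms of Polynomial Size

The algorithm of Section 5.1 counts exponentially many guesses. We will replace the counting by sampling with an oracle, as is done in [BCGKT96, Cai07]. We will then write the algorithm as a stratified program, using the saturation technique of [EG95].

*Proof of Theorem 3.* We may assume $k\ge1$, by adding the rule $\leftarrow Mu,\neg Mu$ for some input atom $u$. Since $T$ is normal, one can check in polynomial time whether a given set is an answer set of $T^g\cup x$. Hence the condition $x\notin A_g$ is in NP, and the condition $x\in B_{g,i}$ is in $\Sigma^P_2$. We say that $x$ *excludes* $g$ if $x\notin A_g$. Put

$$\rho=32k^2,\qquad\delta=\frac1{96k},\qquad D=2\big((n+1)\rho+n+k+5\big),\qquad\sigma=\frac{8D}{\delta^2}.$$

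*The algorithm.* We maintain a list $F$ of members of $X$, and a list of descriptions of sets that $X$ avoids, with union $E$. Both lists start empty. A guess $g$ is *live* if $F\subseteq A_g$ and every $B_{g,i}\setminus E$ is non-empty. A guess that $X$ fits is always live. Let $L$ be the set of live guesses. Membership in $E$ will be an NP condition, so membership in $L$ is a $\Sigma_2^P$ condition.

Round $\tau$ uses a function $\eta_\tau$ from guesses to $\{0,1\}^k$, which will be fixed below. Let $R_j$ be the set of $g\in L$ such that $\eta_\tau(g)$ begins with $j$ zeros. By prefix search with a $\Sigma_2^P$ oracle, we can in polynomial time either list $R_j$ or find that $|R_j|>4\sigma$.

If $|L|\le4\sigma$, we test every live guess and stop. Otherwise let $R=R_j$ for the least $j$ with $|R_j|\le4\sigma$, and probe

$$H=\{x: x\text{ excludes at least }|R|/(16k)\text{ members of }R\}.$$

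If the answer is yes, we find a member of $X\cap H$ with $n$ more probes, one for each input atom, and add it to $F$. If the answer is no, we add $H$, described by $R$, to the avoided sets.

*The choice of the functions.* Let $L_x$ be the set of live guesses that $x$ excludes, and let $\nu_j=2^{-j}|L|$. Call $\eta_\tau$ *accurate* for $L$ if

$$\big|\,|G\cap R_j|-2^{-j}|G|\,\big|\le\delta\nu_j$$

whenever $\nu_j\ge\sigma$ and $G$ is $L$ or one of the sets $L_x$.

Suppose $\eta_\tau$ is accurate and $|L|>4\sigma$. Some index $j^*\le k$ has $\sigma\le\nu_{j^*}<2\sigma$, and then $|R_{j^*}|\le4\sigma$. So the index $j$ chosen by the algorithm exists and has $\nu_j\ge\sigma$. It follows that $R$ is non-empty. Moreover, for every $x$, the fractions of $R$ and of $L$ that $x$ excludes differ by at most $2\delta/(1-\delta)\le1/(32k)$.

After a yes, at least a $1/(32k)$ fraction of $L$ therefore ceases to be live. After a no, each guess $g$ that stays live has, in every $B_{g,i}$, an input outside $H$. This input excludes fewer than $|L|/(8k)$ members of $L$, and it excludes every $h$ with $B_{g,i}\cap A_h=\emptyset$. So $g$ attacks fewer than $|L|/8$ members of $L$. By Lemma 3, at most $3|L|/4$ guesses stay live. With accurate functions, the algorithm thus stops within $\rho$ rounds.

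We choose $\eta_1,\dots,\eta_\rho$ in order. Once the earlier functions are fixed, the set $L$ at round $\tau$ is determined by the answers to at most $(n+1)\rho$ probes. It therefore has at most $2^{(n+1)\rho}$ possible values as $X$ varies. Let $\eta_\tau$ be a random polynomial of degree less than $D$ over the field of $2^k$ elements. By (3), each required inequality fails with probability at most

$$8\big(2D/(\delta^2\nu_j)\big)^{D/2}\le8\cdot2^{-D}.$$

There are at most $2^{(n+1)\rho}(2^n+1)(k+1)$ inequalities. Hence some $\eta_\tau$ is accurate for all possible values of $L$ at once, and we fix such a function.

*The program.* We now have a polynomial-time algorithm, with advice of polynomial length, that is correct for every $X$. It asks $\Sigma_2^P$ questions and probes sets defined by $\Sigma_2^P$ conditions. Since $X$ is non-empty, an oracle question can be regarded as a probe that does not depend on $x$. We may assume that there are always exactly $q$ questions, with $q$ polynomial. The $j$th question then has the form

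$$\text{is there an } x\in X \text{ such that }\exists y\,\forall z\ C_j(w,x,y,z)\,?$$

Here $w$ is the string of earlier answers and $C_j$ is a circuit of polynomial size. We write $C_j$ as a monotone circuit in its variables and their complements.

Level $j$ of the program has the following rules, with auxiliary atoms that are new for each level:

- $w_i\leftarrow M\,hit_i$ and $\bar w_i\leftarrow\neg M\,hit_i$, for $i<j$;
- $\bar u\leftarrow not\ u$, for $u\in U$;
- $v\text{ or }\bar v\leftarrow$, for each variable $v$ of $y$ or $z$;
- positive rules that evaluate the gates of $C_j$, with output atom $hit_j$;
- $v\leftarrow hit_j$ and $\bar v\leftarrow hit_j$, for each variable $v$ of $z$.

Fix $w$ and $x$. A minimal model of this level chooses exactly one value for each variable of $y$. If $C_j$ is true for this $y$ and all $z$, then every model with this $y$ contains $hit_j$, and the least of these models is minimal. If some $z$ makes $C_j$ false, then the model generated by $y$ and $z$ omits $hit_j$. It is properly contained in every model with this $y$ that contains $hit_j$. So some minimal model contains $hit_j$ exactly when $\exists y\forall z\,C_j$ holds.

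Level $q+1$ reads $w$ and $x$ in the same way, and has a rule $a\text{ or }\bar a\leftarrow$ for each $a\in At(T)\setminus U$. By positive rules for one more circuit, it derives $ok$ exactly when the answers $w$ make the algorithm return a guess $g$, and the chosen atoms together with $x$ form an answer set of $T^g\cup x$.

The whole program has polynomial size. It is stratified and has no constraints, so it is safe. By (1) and induction, $M\,hit_j$ is true in its view exactly when the $j$th answer is yes. The program is therefore a stratified form of $T$. ∎

It remains to justify the remark that follows Theorem 3. Under its assumptions, the construction of Lemma 1 already marks every belief set. In the construction above, let the algorithm return some guess for every string $w$. At level $q+1$, derive an atom $\overline{ok}$ by positive rules for the complementary circuit, and add the constraint $\leftarrow\overline{ok}$. Every $T^g\cup x$ has an answer set, so this level has an answer set for all $w$ and $x$. The program is thus still safe, and all of its belief sets are marked.

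## 8 Conclusion

We have shown that the uniqueness theorem for safe, stratified programs has a quantitative converse. A top with $k$ subjective atoms and at most one view over every bottom has a stratified form with $O(k^3)$ subjective atoms, and this order cannot be improved. If the view always exists and the number of input atoms is polynomial in $k$, the optimal exponent is 2. Existence without uniqueness gives no polynomial bound.

Several questions remain. Theorem 3 proves that a small stratified form exists, but it does not give a deterministic polynomial-time translation. We do not know whether it extends to disjunctive tops, or whether polynomial size and $O(k^3)$ subjective atoms can be achieved together. We also do not know whether the logarithm in part 3 of Theorem 1 is needed. Finally, the same questions can be asked for the later semantics of epistemic specifications.
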